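# Limits of Efficient Rules for Egalitarian Sequences of Committees: A Sharp Binomial Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an approval election with $n$ agents has a sequence of committees giving every agent a score of at least $y$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine to the leading constant how much of $y$ a polynomial-time rule must lose in the worst case. For $y=o(n)$, the loss is given by a Poisson tail. If every level elects at least a fixed rational fraction $\rho\in(0,1)$ of its candidates and $y\le n^{1-\varepsilon}$, it is given by a binomial tail, even for a single committee. Within these ranges, the loss is asymptotically $\sqrt{2(1-\rho)\,y\ln(n/y)}$ once $y\gg\ln n$, with $\rho=0$ in the Poisson case. For binary issues we obtain a sharp threshold for satisfiability. If some assignment makes more than $\log_4 n$ literals true in each of $n$ clauses, a satisfying assignment can be found in polynomial time. With $(1-\varepsilon)\log_4 n$ literals, this is NP-hard.

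## 1 Prologue

A group that elects one committee for each of several roles, genres, or days can use these *levels* to make sure that nobody is left out. Böhm, Bredereck, and Fluschnik [7] compare rules for this task. Their axiomatic analysis favors the leximin rule, which is NP-hard to compute. For large elections they recommend a greedy rule on experimental grounds. This leaves a basic question: what can an efficient rule *guarantee* to the least satisfied agent?

We use their model, with utilities scaled to be at most one.

**Definition 1.** An *election* has a set $A$ of $n$ agents, disjoint candidate sets $C_1,\dots,C_\tau$, committee sizes $k_t\le |C_t|$, and rational utilities $u(a,c)\in[0,1]$. It is an *approval election* if all utilities are $0$ or $1$. Its *selection ratio* is $\min_t k_t/|C_t|$.

A *committee sequence* is a set $X$ with exactly $k_t$ candidates from each $C_t$. The *score* of agent $a$ is $u(a,X)=\sum_{c\in X}u(a,c)$, and $\mathrm{opt}=\max_X\min_a u(a,X)$.

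**Example 1.** Take an agent $a_0$ and $y$ pairs of further agents. Each level elects one of two candidates. For each pair, there is one level on which the pair approves one candidate and $a_0$ the other. There are also $2y$ levels on which the two members approve different candidates. Then $\mathrm{opt}=y=(n-1)/2$.

The first priority of the greedy rule of [7] is to reduce the number of agents with score zero. So its first $y$ steps side with the pairs, and $a_0$ ends with score zero. ◁

**Our Contributions.** For $\rho\in(0,1)$ and $\alpha\in[0,1]$, let
$$I_\rho(\alpha)=(1-\alpha)\ln(1-\alpha)+\frac{1-\rho+\alpha\rho}{\rho}\,\ln\frac{1-\rho+\alpha\rho}{1-\rho},$$
and let $I_0(\alpha)=(1-\alpha)\ln(1-\alpha)+\alpha$. Then $e^{-yI_\rho(\alpha)}$ is the Chernoff bound for a binomial variable with mean $y$ and success probability $\rho$ to fall to $(1-\alpha)y$. The case $\rho=0$ is the Poisson limit. Put $\beta_\rho=I_\rho(1)$, so that $\beta_\rho=\frac1\rho\ln\frac1{1-\rho}$ and $\beta_0=1$. Define the *loss*
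$$\Delta_\rho(y,L)=y\cdot\max\{\alpha\in[0,1] : yI_\rho(\alpha)\le L\}.$$

We show that $\Delta_\rho(y,\ln(n/y))$ is the price of polynomial time in the ranges of the first three rows of Table 1.

| Promised score $y$ | Best guaranteed score | Optimal unless |
|---|---|---|
| $y\le(1-\varepsilon)\ln n/\beta_\rho$ | $0$ | $\mathrm P=\mathrm{NP}$ |
| $y=\lceil c\ln n\rceil$ with $c>1/\beta_\rho$ | $(1-\alpha\pm\varepsilon)y$, where $I_\rho(\alpha)=1/c$ | $\mathrm P=\mathrm{NP}$ |
| $\ln n\ll y\le n^{1-\varepsilon}$; if $\rho=0$, all $\ln n\ll y\ll n$ | $y-(1\pm\varepsilon)\sqrt{2(1-\rho)y\ln(n/y)}$ | $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| $\Omega(n)\le y\le n^{O(1)}$ and $\rho=0$ | $y-\Theta(\sqrt n)$ | $\mathrm{NP}\subseteq\mathrm{BPP}$ |

*Table 1: Polynomial-time guarantees for approval elections with $\mathrm{opt}\ge y$ and selection ratio at least $\rho$. The rational $\rho\in[0,1)$ and $\varepsilon>0$ are fixed, and $n$ is large. The case $\rho=0$ covers all approval elections.*

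On the positive side:

- A deterministic polynomial-time rule attains these guarantees for all utilities in $[0,1]$ (Theorem 1).
- For $\rho=0$, the rule is also Pareto efficient, unlike the greedy rule.

On the negative side:

- For $y\le n^{1-\varepsilon}$, the loss is optimal for every fixed format "elect $k$ out of $q$", even with at most one approval per agent and level. It is also optimal for a single committee (Theorem 2).
- For $\rho=0$, it is optimal for all $y=o(n)$ (Theorem 3).

**Related Work.** Deltl et al. [9] and Elkind et al. [12] study the complexity of egalitarian sequences. Deciding whether $\mathrm{opt}\ge1$ is already NP-hard. Elkind et al. use randomized rounding to approximate $1+\mathrm{opt}$ within a factor of $4\ln n$, and within a factor of $5$ once this value exceeds $4\ln n$.

We know of earlier lower bounds only at the two ends of our range. For binary issues, Austrin et al. [3] show that $\mathrm{opt}\ge y$ is hard to distinguish from $\mathrm{opt}=0$ for every constant $y$. The first row of Table 1 for $\rho=0$ can be derived from the hardness of Set Cover [10, 13]. The last row is the counterpart of Spencer's theorem [23] and its hardness [8]. Poisson laws also govern the maximization of *sums* of concave functions of scores [6].

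For $\rho=0$ and $y=n^{o(1)}$, our upper bound is classical derandomized rounding [1, 21]. Our way of exploiting $\rho>0$ extends the nonlinear rounding of Goemans and Williamson [17] and is related to the measured continuous greedy algorithm [14]. Filmus et al. [16] show that semidefinite programming beats the corresponding bound for Maximum Coverage at $\rho=1/2$. Theorem 2 rules out such an improvement for the minimum score. Combinations of discrepancy walks [20] with Chernoff bounds are known, at the cost of constant or logarithmic factors [4, 5]. We need one that preserves the leading constant.

## 2 Preliminaries

Let $C=\bigcup_t C_t$ and $m=|C|$. Committee sequences are the integral points of
$$P=\Big\{x\in[0,1]^C:\ \sum_{c\in C_t}x_c=k_t\text{ for all }t\Big\}.$$
We write $u(a,x)=\sum_c u(a,c)x_c$. A level with a fractional coordinate has at least two of them.

**The Loss Function.** Let $\varphi(s)=(1+s)\ln(1+s)-s$ for $s\ge-1$. This function is convex. It satisfies $\varphi(s)\le s^2$ everywhere and $\varphi(s)\ge s^2/2$ for $s\le0$. Moreover, $\varphi(s)/s^2$ extends to a positive continuous function. With $s=\alpha\rho/(1-\rho)$ we have
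$$I_\rho(\alpha)=\varphi(-\alpha)+\alpha\,\varphi(s)/s,$$
where the last term is zero if $s=0$. This gives the first three of the following facts. The fourth follows by substitution.

- **(F1)** $I_\rho$ is convex and increasing, and $I_\rho(0)=0$. Hence $\Delta_\rho(y,cL)\le c\,\Delta_\rho(y,L)$ for $c\ge1$.
- **(F2)** $\alpha^2/2\le I_\rho(\alpha)\le\alpha^2/(1-\rho)$. Hence $\min\{y,\sqrt{(1-\rho)yL}\}\le\Delta_\rho(y,L)\le\sqrt{2yL}$.
- **(F3)** $I_\rho(\alpha)$ is nondecreasing in $\rho$. The ratio $I_\rho(\alpha)/\alpha^2$ extends to a positive continuous function of $(\rho,\alpha)\in[0,1)\times[0,1]$, with value $\frac1{2(1-\rho)}$ at $\alpha=0$.
- **(F4)** Let $\psi(\lambda)=-\frac1\rho\ln(1-\rho+\rho e^{-\lambda})$, or $\psi(\lambda)=1-e^{-\lambda}$ if $\rho=0$. If $\alpha=\Delta_\rho(y,L)/y\in(0,1)$, then $\lambda=\ln\big(1+\frac{\alpha}{(1-\alpha)(1-\rho)}\big)$ satisfies
$$\frac{y\psi(\lambda)-L}{\lambda}=y-\Delta_\rho(y,L).$$

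**Tools.** We use the following two published results.

**Fact 1** (Spencer [23]; deterministic algorithm in [18]). *Given at most $F$ vectors in $[-1,1]^n$, one can find in polynomial time a signed sum of them with maximum norm $O(\sqrt{F\ln(2+n/F)})$.*

A *Label Cover* instance is a simple bipartite graph with sides $V$ and $W$, together with a map $\pi_{vw}\colon\Sigma\to\Gamma$ for each edge. All vertices in $V$ have degree $d$, and all in $W$ have degree $d'$. A labeling of $V$ by $\Sigma$ and of $W$ by $\Gamma$ *satisfies* the edge $vw$ if $\pi_{vw}$ maps the label of $v$ to that of $w$.

**Fact 2** ([2, 13, 22]). *For every $\delta>0$ there are constants $d,d',|\Sigma|,|\Gamma|$ for which it is NP-hard to distinguish whether some labeling satisfies all edges (yes) or every labeling satisfies at most a $\delta$ fraction of them (no).*

We describe algorithms with real numbers. Polynomially many bits of precision suffice, because the resulting exponentially small errors are absorbed by the slack in our estimates.

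## 3 Central Rules

Fix $\rho\in[0,1)$ and an election with selection ratio at least $\rho$. Our rules start from a point $x\in P$ with $u(a,x)\ge y$ for all agents. If $y\le\mathrm{opt}$, linear programming finds one. For $\lambda>0$ and $p\in P$, put
$$\Phi_a(p)=\prod_{c\in C}\big(1-p_c+p_ce^{-\lambda u(a,c)}\big).$$
By convexity, $\Phi_a(p)\ge e^{-\lambda u(a,p)}$, with equality if $p$ is integral.

**Rounding Rule.** Before rounding, we shift weight towards the small coordinates of $x$.

**Lemma 1.** *One can compute $p\in P$ with $\Phi_a(p)\le e^{-y\psi(\lambda)}$ for all agents $a$. For $\rho=0$, one can take $p=x$.*

*Proof.* Write $\psi=\psi(\lambda)$ and let $g(s)=(1-e^{-\psi s})/(1-e^{-\lambda})$. This function is concave and increasing, with $g(0)=0$. Since $\psi\le\lambda$, we have $g(1)\le1$. If $\rho>0$ then $g(\rho)=\rho$, and if $\rho=0$ then $g'(0)=1$. In both cases $g(s)\le s$ for $s\ge\rho$. By Jensen's inequality,
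$$\sum_{c\in C_t}g(x_c)\le|C_t|\,g(k_t/|C_t|)\le k_t.$$
So raising coordinates gives $p\in P$ with $p_c\ge g(x_c)$ for all $c$. For $\rho=0$, the point $p=x$ qualifies.

For $u\in[0,1]$, concavity of $z\mapsto z^u$ yields
$$1-p_c+p_ce^{-\lambda u}\le(1-p_c+p_ce^{-\lambda})^u\le e^{-\psi x_cu}.$$
Multiplying over all candidates proves the claim. ∎

**Proposition 1.** *One can compute a committee sequence in which every score is at least $(y\psi(\lambda)-\ln n)/\lambda$.*

*Proof.* We apply pipage rounding [1] to the point from Lemma 1. Let $c,c'$ be fractional coordinates on the same level. Along the direction $e_c-e_{c'}$, each $\Phi_a$ is a concave quadratic. So we can move in one of the two directions until a coordinate becomes integral, without increasing $\sum_a\Phi_a$. After at most $m$ moves we reach a sequence $X$ with $\sum_ae^{-\lambda u(a,X)}\le ne^{-y\psi(\lambda)}$. ∎

**Balancing Rule.** By (F4), the rounding rule loses at most $\Delta_\rho(y,\ln n)$. To replace $\ln n$ by $\ln(n/y)$, we let about $h$ agents come close to their limit and then protect them by linear constraints. The trace argument below follows Levy et al. [18].

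**Lemma 2.** *Let $\lambda\le1$, $\eta\in(0,1)$, and $1\le h\le n$. In polynomial time one can compute $p\in P$ with at most $9h/\eta$ fractional coordinates such that, for all agents $a$,*
$$u(a,p)\ge\frac{y\psi(\lambda)-L'}{\lambda},\qquad\text{where }L'=\frac{1+\ln(n/h)}{1-\eta}.$$

*Proof.* Define
$$f_a(p)=(1-\eta)\big(\ln\Phi_a(p)+y\psi(\lambda)\big)-\ln(n/h),\qquad S(p)=\sum_ae^{f_a(p)}.$$
The point from Lemma 1 has $S\le h$ and all $f_a\le0$. Starting there, we move $p$ while keeping $S\le2h$ and all $f_a\le1$. Since $\Phi_a(p)\ge e^{-\lambda u(a,p)}$, the bound $f_a\le1$ gives the claimed score.

Put $w_{ac}=1-e^{-\lambda u(a,c)}$ and $b_{ac}=w_{ac}/(1-p_cw_{ac})\in[0,2]$. The first three derivatives of $f_a$ in a direction $z$ are
$$-(1-\eta)\sum_cb_{ac}z_c,\qquad-(1-\eta)\sum_cb_{ac}^2z_c^2,\qquad-2(1-\eta)\sum_cb_{ac}^3z_c^3.$$
In particular, $f_a$ is concave.

*Direction.* Suppose that more than $9h/\eta$ coordinates are fractional. Pairing them within levels gives $\ell>3h/\eta$ disjoint pairs $(c_i,c_i')$. Consider the directions $z=\sum_iv_i(e_{c_i}-e_{c_i'})$ with $v\in\mathbb R^\ell$. Define a matrix $H$ and a diagonal matrix $D$ by
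$$H_{ij}=\sum_ae^{f_a}(b_{ac_i}-b_{ac_i'})(b_{ac_j}-b_{ac_j'}),\qquad D_{ii}=\sum_ae^{f_a}(b_{ac_i}^2+b_{ac_i'}^2).$$
The second derivative of $S$ along $z$ is $(1-\eta)\,v^\top\big((1-\eta)H-D\big)v$.

The matrix $H$ is positive semidefinite, and $H_{ii}\le D_{ii}$ because all $b_{ac}\ge0$. Omit the indices with $D_{ii}=0$, on which $H$ vanishes. Then $D^{-1/2}HD^{-1/2}$ has trace at most $\ell$, so at most $(1-\eta)\ell$ of its eigenvalues exceed $1/(1-\eta)$. Hence the second derivative is nonpositive on a subspace of $\mathbb R^\ell$ of dimension at least $\eta\ell>2h+1$.

At most $S\le2h$ agents have $f_a\ge0$. So the subspace yields a unit vector $z$ orthogonal to $\nabla S$ and to the gradients $\nabla f_a$ of all these agents. Choose its sign so that $\langle p,z\rangle\ge0$.

*Step.* Move by $sz$, where $s=1/(50m^3)$, or less if a fractional coordinate becomes integral earlier. This increases $\|p\|_2^2$ by at least $s^2$. So the squared step lengths sum to at most $m$. At most $m$ steps are shortened, and thus there are polynomially many steps.

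*Invariants.* The three derivatives above are bounded in absolute value by $2\sqrt m$, $4$, and $16$. So no $f_a$ changes by more than $1$ during a step. If $f_a\ge0$, then $f_a$ does not increase, by concavity. Hence $f_a\le1$ persists.

During a step we have $S\le2eh$, so the third derivative of $S$ is at most $48m^{3/2}\cdot2eh$ in absolute value. By Taylor's theorem, $S$ grows by at most $44hm^{3/2}s^3$. The total growth is at most $44hm^{5/2}/(50m^3)\le h$. ∎

The remaining coordinates are rounded bit by bit, as in [11, 19].

**Lemma 3.** *If $p\in P$ has at most $F\ge1$ fractional coordinates, they can be rounded in polynomial time to give a committee sequence, changing each score by $O(\sqrt{F\ln(2+n/F)})$.*

*Proof.* Let $J=\lceil\log_2m\rceil$. First round the fractional coordinates up or down to multiples of $2^{-J}$, preserving the sum on each level. This changes each score by at most one.

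Then, for $j=J,\dots,1$, consider the coordinates that are odd multiples of $2^{-j}$. Each level has an even number of them, so we can pair them within levels. Apply Fact 1 to the vectors $u(\cdot,c)-u(\cdot,c')$ of the pairs, and move each pair by $\pm2^{-j}(e_c-e_{c'})$ according to its sign. The point stays in $P$, and all coordinates become multiples of $2^{-j+1}$. The error bounds form a geometric series. ∎

**Theorem 1.** *For all $\rho\in[0,1)$ and $\varepsilon\in(0,1)$, there are a constant $K$ and a deterministic polynomial-time rule with the following guarantee. For every election with utilities in $[0,1]$ and selection ratio at least $\rho$, and every integer $1\le y\le\mathrm{opt}$, all scores are at least*

*(a) $y-(1+\varepsilon)\Delta_\rho(y,\ln(n/y))$, provided that $y\le n/K$; and*

*(b) $y-K\sqrt n$.*

*For $\rho=0$, the output is Pareto efficient.*

*Proof.* The rule tries every $y\in\{0,\dots,m\}$ for which $\{x\in P: u(a,x)\ge y\text{ for all }a\}$ is nonempty. It takes a vertex $x$ of this polytope with maximum total score and rounds it as below, using only (b) when $y=0$. Among all sequences found, it returns one with the largest minimum score.

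(b) If $x$ has $F$ fractional coordinates, they lie on at most $F/2$ levels. Since $x$ is a vertex, $F\le n+F/2$. Now apply Lemma 3 with the bound $2n$.

(a) Let $L=\ln(n/y)\ge\ln K$. We choose a large constant $K_1$, then a small constant $\zeta>0$, and finally a large $K$.

Suppose that $y\le K_1L$. Then $\ln n\le L+\ln(K_1L)\le(1+\varepsilon/2)L$, so $\Delta_\rho(y,\ln n)\le(1+\varepsilon/2)\Delta_\rho(y,L)$ by (F1). There is nothing to prove unless $(1+\varepsilon)\Delta_\rho(y,L)<y$. In that case, apply Proposition 1 with the $\lambda$ that (F4) gives for $(y,\ln n)$.

Suppose that $y>K_1L$. Apply Lemma 2 with $\eta=\varepsilon/4$, $h=\zeta y\ge1$, and the $\lambda$ that (F4) gives for $(y,L')$. Here $L'\le(1+\varepsilon/2)L$ since $K$ is large. Also $\Delta_\rho(y,L')/y\le2/\sqrt{K_1}$ by (F2), so $\lambda\le1$. By (F1), all fractional scores are then at least $y-(1+\varepsilon/2)\Delta_\rho(y,L)$.

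Lemma 3 costs a further $O(\sqrt{(\zeta/\eta)\,yL})$, again since $K$ is large. For small $\zeta$, this is at most $(\varepsilon/3)\Delta_\rho(y,L)$ by (F2).

Finally, let $\rho=0$. Then $p=x$ in Lemma 1, so the output $X$ agrees with its starting point $x$ on all integral coordinates of $x$. Suppose that a sequence $X'$ dominates $X$. For small $s>0$, the point $x+s(\mathbf 1_{X'}-\mathbf 1_X)$ lies in $P$ and dominates $x$. This contradicts the choice of $x$. ∎

## 4 Central Lower Bounds

A *target* is a polynomially bounded function $y(n)$ with positive integer values that is computable in time polynomial in $n$. Our randomized reductions always map yes-instances to yes-instances. They map no-instances to no-instances with probability at least $1/2$.

**Fixed Selection Ratio.** We encode labels by uncorrelated committee sequences. Ballots are drawn at random, and we keep only those that are served well by *every* locally consistent encoding. In a no-instance, any outcome is, somewhere, nearly uncorrelated with all these encodings. There the filter hardly affects the exponent of the lower tail of a ballot's score.

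**Theorem 2.** *Fix integers $1\le k<q$ and let $\rho=k/q$. Fix $\varepsilon\in(0,1)$ and a target $y=y(n)\le n^{1-\varepsilon}$. Consider approval elections in which each level elects $k$ out of $q$ candidates and each agent approves at most one candidate per level. Under randomized reductions, it is NP-hard to distinguish:*

- *(yes) $\mathrm{opt}\ge y$;*
- *(no) every set of $k\tau$ candidates, however it is spread over the levels, gives some agent a score of at most $y-\Delta_\rho\big(y,(1-\varepsilon)\ln(n/y)\big)$.*

*If $y=O(\log n)$, the reduction is deterministic. The same hardness holds for approval elections with a single level of selection ratio $\rho$.*

The last sentence follows from the rest by merging all levels into one with $k\tau$ seats.

Let $\gamma>0$ be sufficiently small in terms of $\rho$ and $\varepsilon$, and put $\omega=\sqrt\gamma$. Until the end of the proof, $O(\cdot)$ hides constants that depend only on $\rho$, while $O_*(\cdot)$ may depend on all fixed parameters.

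Take a Label Cover instance with $\delta=\gamma^4/4$. By taking disjoint copies, we may assume that $N=|V|+|W|$ is large. Choose any $n\ge N^{6/\varepsilon^2}$ that is polynomial in $N$, and set
$$L=\ln(n/y)\ge\varepsilon\ln n,\qquad\alpha=\Delta_\rho\big(y,(1-\varepsilon)L\big)/y.$$
We may assume $y\ge\sqrt{\ln n}$. Indeed, raising a smaller $y$ to $\lceil\sqrt{\ln n}\,\rceil$ strengthens the yes-case and keeps $\alpha=1$. By (F2), we then have $\alpha^2y\to\infty$ as $N\to\infty$.

**Construction 1.** Let $M=O_*(y)$ be the least multiple of $\binom qk^{|\Gamma|}$ that is at least $2qy/\gamma$.

*Levels.* Each $w\in W$ gets $M$ levels, each with its own copy of the candidates $1,\dots,q$. Assign to these levels the functions from $\Gamma$ to the $k$-subsets of $\{1,\dots,q\}$, each function equally often. For $\sigma\in\Gamma$, the *codeword* $Y_{w,\sigma}$ selects, on each level of $w$, the value of that level's function at $\sigma$.

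*Windows.* The *window* $Q_v$ of $v\in V$ consists of the $dMq$ candidates on the levels of the neighbors of $v$. For $s\in\Sigma$, let
$$Y_{v,s}=\bigcup_{w\sim v}Y_{w,\pi_{vw}(s)}.$$
This set contains exactly a $\rho$ fraction of $Q_v$.

*Ballots.* Let $\bar y=(1+\omega\alpha)y$ and $r=\bar y/(\rho|Q_v|)$, so that $qr\le\gamma$. A ballot $B\subseteq Q_v$ with distribution $\mu_v$ treats the levels of the window independently. On each level it approves at most one candidate, each with probability $r$. Call $B$ *admissible* for $v$ if $|B\cap Y_{v,s}|\ge y$ for all $s\in\Sigma$. For example, the *default ballot*, which approves candidate $1$ on all $dM$ levels, is admissible, since it meets each $Y_{v,s}$ in $\rho dM\ge y$ candidates. ◇

Fix a set $Z$ of $k\tau=\rho m$ candidates. Call $v$ *decodable* if some $s\in\Sigma$ satisfies
$$\frac{|Z\cap Y_{v,s}|-\rho\,|Z\cap Q_v|}{|Q_v|}\ge2\gamma.\tag{1}$$

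**Lemma 4.** *In a no-instance, at most a $\gamma/4$ fraction of $V$ is decodable.*

*Proof.* Fix $w$, and take inner products by averaging over its $Mq$ candidates. The vectors $\mathbf 1_{Y_{w,\sigma}}-\rho$ have norm at most one. They are pairwise orthogonal, because a uniformly random function takes independent values at distinct labels. By Bessel's inequality, the list
$$\Lambda_w=\{\sigma:\langle\mathbf 1_Z,\mathbf 1_{Y_{w,\sigma}}-\rho\rangle\ge\gamma\}$$
has at most $\gamma^{-2}$ elements.

The left side of (1) is the average of these inner products over the neighbors $w$ of $v$, with $\sigma=\pi_{vw}(s)$. Each of them is at most one. So (1) implies $\pi_{vw}(s)\in\Lambda_w$ for at least a $\gamma$ fraction of the neighbors.

Label each decodable $v$ by such an $s$, and each $w$ with a nonempty list by a random element of it. In expectation, this satisfies at least a $\gamma^3$ fraction of the edges at every decodable vertex. Hence the decodable fraction is at most $\delta/\gamma^3=\gamma/4$. ∎

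An admissible ballot $B$ *refutes* $Z$ if $|B\cap Z|\le(1-\alpha)y$.

**Lemma 5.** *In a no-instance, there is a vertex $v$ such that a ballot drawn from $\mu_v$ is admissible and refutes $Z$ with probability at least $e^{-(1-\varepsilon/2)L}$.*

*Proof.* Let $\bar\alpha=\min\{1,(1+3\omega)\alpha\}\le2\alpha$ and $\rho_v=|Z\cap Q_v|/|Q_v|$. By regularity, the average of $\rho_v$ is $\rho$. We choose $v$ and a tilted distribution $\nu$ under which the desired event is likely. It is defined like $\mu_v$, except that candidate $c$ is approved with probability $r(1+\xi_c)$.

*Case 1: some $v$ has $\rho_v\le\rho(1-\bar\alpha)$.* Take this $v$ and $\xi=0$.

*Case 2: all $v$ have $\rho_v>\rho(1-\bar\alpha)$.* Then $\rho_v/\rho-1+2\alpha$ is nonnegative and has average $2\alpha$. By Markov's inequality, at least a $\gamma/(2+\gamma)>\gamma/4$ fraction of the vertices have $\rho_v\le\rho(1+\gamma\alpha)$. By Lemma 4, one of them is not decodable. Take this $v$ and
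$$\xi_c=-\bar\alpha\,\frac{\mathbf 1_Z(c)-\rho_v}{1-\rho_v}.$$
We have $\xi_c\ge-1$, $|\xi_c|=O(\alpha)$, and $qr\le\gamma$, so $\nu$ is well defined.

*The event is likely under $\nu$.* In Case 2, the average of $\xi$ over $Y_{v,s}$ equals the left side of (1) times $-\bar\alpha/(\rho(1-\rho_v))$. So in both cases, for every $s$,
$$\mathbb E_\nu|B\cap Y_{v,s}|\ge\bar y\,\big(1-O(\gamma)\alpha\big)\ge y+\omega\alpha y/2.$$
Also in both cases,
$$\mathbb E_\nu|B\cap Z|\le y(1+\omega\alpha)(1+\gamma\alpha)(1-\bar\alpha).$$
If $\bar\alpha=1$, then $B\cap Z$ is always empty. Otherwise, the right side is at most $(1-\alpha)y-\omega\alpha y$.

Each of these $|\Sigma|+1$ counts is a sum of independent Bernoulli variables and has variance $O(y)$. Let $G$ be the event that $B$ is admissible and refutes $Z$. Chebyshev's inequality gives
$$\nu(G)\ge1-O_*\big(1/(\alpha^2y)\big)=1-o(1).$$

*The cost of the tilt.* In Case 1, the relative entropy $\mathrm{KL}(\nu\|\mu_v)$ is zero. In Case 2, it is the sum of $\mu_v(o)\,\varphi\big(\nu(o)/\mu_v(o)-1\big)$ over all levels and all outcomes $o$ on a level.

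Approving nobody contributes $O((qr\alpha)^2)$ per level, since $\varphi(s)\le s^2$. As $dMqr=\bar y/\rho$, these terms sum to $O(\gamma\alpha^2y)$. The other outcomes contribute
$$r\sum_{c\in Q_v}\varphi(\xi_c)=\bar y\,\frac{\rho_v}{\rho}\,I_{\rho_v}(\bar\alpha)\le(1+\omega)(1+\gamma)\,y\,I_{\rho+\gamma}(\bar\alpha).$$
By (F3), $I_{\rho+\gamma}(\bar\alpha)/I_\rho(\alpha)\to1$ as $\gamma\to0$, uniformly in $\alpha$. Together with (F2), this gives, for small $\gamma$,
$$\mathrm{KL}(\nu\|\mu_v)\le(1+\varepsilon/4)\,yI_\rho(\alpha)\le(1-3\varepsilon/4)L.$$

The data processing inequality gives $\mathrm{KL}(\nu\|\mu_v)\ge\nu(G)\ln(1/\mu_v(G))-\ln2$. Since $\nu(G)\to1$ and $L\to\infty$, the claim follows. ∎

*Proof of Theorem 2.* Create $n$ agents independently. Each picks $v\in V$ uniformly and draws a ballot from $\mu_v$. An inadmissible ballot is replaced by the default ballot of $v$.

In a yes-instance, take a labeling that satisfies all edges, and elect for each $w$ the codeword of its label. Inside the window of $v$, this sequence equals $Y_{v,s}$, where $s$ is the label of $v$. All ballots are admissible, so all scores are at least $y$.

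In a no-instance, Lemma 5 shows that each agent refutes a given $Z$ with probability at least
$$\theta=\frac{e^{-(1-\varepsilon/2)L}}{N}=\frac yn\cdot\frac{e^{\varepsilon L/2}}N\ge\frac{yN^2}{n}.$$
There are at most $2^m=2^{O_*(Ny)}$ sets $Z$. So the probability that one of them is not refuted is at most $2^{O_*(Ny)}e^{-yN^2}=o(1)$.

If $y=O(\log n)$, each window has only polynomially many subsets. List all pairs $(v,Z')$ with $Z'\subseteq Q_v$ for which the probability bound of Lemma 5 holds. By averaging, for any collection of listed pairs, some admissible ballot refutes at least a $\theta$ fraction of them. Find such a ballot by enumeration, remove the refuted pairs, and repeat. After $n$ rounds no pair is left, so in a no-instance every $Z$ is refuted. ∎

**Corollary 1.** *Consider CNF formulas with $n$ clauses that have an assignment making at least $y$ distinct literals true in every clause. If $y>\log_4n$, a satisfying assignment can be found in polynomial time. For every $\varepsilon\in(0,1)$, finding one is NP-hard for $y=\lceil(1-\varepsilon)\log_4n\rceil$.*

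*Proof.* Variables are levels, literals are candidates, and clauses are agents. Here $\rho=1/2$ and $\psi(\lambda)=\ln4-2\ln(1+e^{-\lambda})$. If $4^y\ge n+1$, then some $\lambda=O(\log(2ny))$ has $y\psi(\lambda)>\ln n$, and Proposition 1 makes all scores positive.

For hardness, apply Theorem 2 with $\varepsilon/2$. For large $n$ we have $y\ln4\le(1-\varepsilon/2)\ln(n/y)$, so the formulas in the no-case are unsatisfiable. ∎

**Unrestricted Elections.** Construction 1 spends a factor polynomial in $N$ on the number of agents, which we cannot afford when $y$ is close to $n$. For $\rho=0$ we avoid it by letting each agent vote on a constant fraction of the levels. The building block is Feige's gadget for Maximum Coverage [13].

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $K,c>0$ such that the following holds for every target $y=y(n)$. Under randomized reductions, it is NP-hard to distinguish approval elections with $\mathrm{opt}\ge y$ from those with*
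$$\mathrm{opt}\le\begin{cases}y-\Delta_0\big(y,(1-\varepsilon)\ln(n/y)\big)&\text{if }y\le n/K,\\ y-c\sqrt n&\text{if }y>n/K.\end{cases}$$
*This holds even if every committee has size one.*

*Proof.* We reduce from SAT through Fact 2. Let $n$ be a sufficiently large polynomial in the size of the formula, and let $L=\ln(n/y)$.

If $y\le\sqrt n$, use the reduction of Theorem 2 with $\varepsilon/2$, $k=1$, and a large constant $q$. This suffices because $I_{1/q}/I_0\to1$ uniformly as $q\to\infty$, by (F3).

Now let $\sqrt n<y\le n/K$. Choose a constant $D$ that is large in terms of $\varepsilon$, and take a Label Cover instance with $\delta=1/(4D^3)$. By duplicating the vertices of $V$, we may assume $d'\ge D$.

*Stars.* A *star* consists of a vertex $w\in W$ and a set of $D$ of its neighbors $v_1,\dots,v_D$. Under a labeling of $V$, it *collides* if two of these neighbors project to the same label at $w$.

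In a no-instance, at most a $D^2\delta$ fraction of the stars collide. Indeed, label each $w$ by its most frequent projected label. Two distinct random neighbors of $w$ agree with probability at most the fraction of satisfied edges at $w$. On average, this fraction is at most $\delta$.

Let $R$ be the number of stars. Since the degrees are constant, the stars split into a constant number $\chi$ of classes, each consisting of stars that are disjoint in $V$. Cut the classes into *groups* of exactly $b=\lceil R/(2\chi)\rceil$ stars and discard the remainders. This leaves at most $2\chi$ groups, which together contain at least half of the stars. By the choice of $n$, we have $y\ge b$.

*The election.* Let $T=\lceil y/b\rceil$, so that $Tb\le2y$. For each $j\le T$ and $v\in V$, create a level $(j,v)$ that elects one candidate from a copy of $\Sigma$. There are $O(y)$ levels and hence $e^{O(y)}$ committee sequences, with constants independent of $K$.

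A *block* is a pair of an index $j$ and a star. For each group, fix $y$ of its $Tb$ blocks. These blocks use disjoint sets of levels.

Each of the $n$ agents independently picks a random group. For each of its $y$ fixed blocks $(j;w,v_1,\dots,v_D)$, she draws an independent uniform map $f\colon\Gamma\to\{1,\dots,D\}$. On level $(j,v_i)$ she approves the labels $s$ with $f(\pi_{v_iw}(s))=i$.

*Yes-instances.* Elect a satisfying labeling for every $j$. Each block of an agent contributes exactly one, so all scores equal $y$.

*No-instances.* Fix a committee sequence, that is, a labeling of $V$ for each $j$. By averaging, some group has at most $2D^2\delta\,Tb\le y/D$ colliding blocks. Consider an agent who picks this group, and let $y'\ge(1-1/D)y$ be the number of her blocks that do not collide.

Every block contributes a variable in $[0,D]$ with mean one, and thus with variance at most $D$. By Chebyshev's inequality, the colliding blocks contribute at most $y-y'+2\sqrt y$ with probability at least $3/4$.

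Independently, the other blocks contribute a binomial variable with $Dy'$ trials and success probability $1/D$. Its variance is at least $(1-1/D)^2y$. Put $z=\sqrt{2(1-\varepsilon)L}+2$. Since $z=o(y^{1/6})$, the normal approximation holds with relative error $o(1)$ [15, Chapter VII]. So this variable is at most $y'-z\sqrt y$ with probability at least
$$(1-o(1))\Pr\Big[\mathcal N(0,1)\ge\frac{z}{1-1/D}\Big]\ge\tfrac43\,e^{-(1-\varepsilon/2)L},$$
provided that $D$ and $L\ge\ln K$ are large.

If both events occur, the agent's score is at most $y-\sqrt{2(1-\varepsilon)yL}$. By (F2), this is at most $y-\Delta_0(y,(1-\varepsilon)L)$. The probability that no agent has such a score is at most
$$\exp\Big(-\frac{n\,e^{-(1-\varepsilon/2)L}}{2\chi}\Big)\le\exp\Big(-\frac{yK^{\varepsilon/2}}{2\chi}\Big).$$
For large $K$, a union bound over the $e^{O(y)}$ sequences completes this case.

Finally, let $y>n/K$. Build the election for $y_0=\lfloor n/K\rfloor$, and add $y-y_0$ levels with a single candidate whom everybody approves. By (F2), the gap is $\Omega(\sqrt n)$. ∎

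By (F1), we have $\Delta_\rho(y,(1-\varepsilon)L)\ge(1-\varepsilon)\Delta_\rho(y,L)$. So in the ranges of Theorems 2 and 3, the factor $1+\varepsilon$ in Theorem 1(a) cannot be replaced by a constant below one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Together with (F3), this yields Table 1.

## 5 Epilogue

Under the assumptions and within the ranges of Table 1, our results have three consequences for choosing an egalitarian rule.

- The worst-case cost of efficiency depends on three numbers: the attainable score, the number of agents, and the selection ratio. For $y\le n^{1-\varepsilon}$, a sequence of small committees is exactly as difficult as one large committee with the same ratio.
- Giving everybody a positive score becomes tractable at a sharp logarithmic threshold. It lies at $\ln n$ in general and at $\log_4n$ for binary issues.
- The greedy rule can leave an agent with nothing when the optimum is linear in $n$. Running it alongside the rule of Theorem 1 and keeping the sequence with the larger minimum score combines its empirical performance with the optimal guarantee.

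We have not determined the leading constant for $\rho>0$ and $y=n^{1-o(1)}$, nor for $y=\Omega(n)$. It is also open whether our reductions can be made deterministic for all $y\gg\log n$. Finally, our bounds concern the smallest score, and a matching theory for the later entries of the leximin vector remains to be found.
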